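# The Sample Complexity of Empirically Optimal Mixtures in Adversarially Robust Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the robust learning game studied by Attias, Kontorovich and Mansour. The learner plays a mixture of hypotheses, and an adversary replaces each test input by one of $k$ corruptions. They showed that a mixture which is optimal on $\tilde O(kd/\epsilon^2)$ examples is $\epsilon$-optimal on the distribution. They asked whether $d\log k/\epsilon^2$ or $dd^*/\epsilon^2$ examples suffice for learning, where $d$ and $d^*$ are the VC dimension and its dual.

We determine how far their guarantee can be improved. Under a mild condition on the parameters, we construct classes on which *every* empirically optimal mixture fails until the sample size reaches
$$\Omega\Big(\frac{d\,\min\{d^*,\log k\}}{\epsilon^2}+\frac{d\log k}{\epsilon}\Big).$$
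We prove an upper bound that matches the first term up to a constant and the second up to a factor $\log^2(1/\epsilon)$. The upper bound cannot be obtained by uniform convergence, which may require $d\log k/\epsilon^2$ examples even when $d^*=O(\log d)$.

## 1 Introduction

We study the generalization of adversarial training in the model of Feige, Mansour and Schapire [8]. The learner receives clean examples and knows the at most $k$ corruptions of each input. It outputs a mixture of hypotheses from a class $\mathcal H$. On a test input, it pays the probability that the mixture errs on the worst corruption. This is the *$[0,1]$-robust loss*. The benchmark is the best mixture, whose risk is the value of a zero-sum game.

The natural learning rule is to solve this game on the sample, which can be done by multiplicative weights with an ERM oracle [8]. Attias, Kontorovich and Mansour [3] proved by uniform convergence that this rule needs only $\tilde O(kd/\epsilon^2)$ examples. In Section 1.3 of their paper, they ask whether the rates $d\log k/\epsilon^2$ or $dd^*/\epsilon^2$ can be achieved.

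Our main result is a lower bound for this rule, together with a nearly matching upper bound. The rule achieves the first proposed rate with no further logarithmic factors. In terms of $d$ and $k$ alone it can do no better, however ties are broken. It does not achieve the second rate, but it misses only by an additive term of about $d\log k/\epsilon$.

### 1.1 Main Results

**Notation.** A *$(d,d^*,k)$-instance* is a binary problem with VC dimension at most $d$, dual VC dimension at most $d^*$, and at most $k$ corruptions per input. We take $d,d^*\ge1$ and $k\ge2$, and write
$$q=\min\{d^*,\log_2k\}.$$
The value of the game is $v$. An *$\eta$-minimizer* is a mixture whose empirical robust risk is within $\eta$ of the minimum, and a *minimizer* is a $0$-minimizer. The symbols $C,c_0$ denote positive absolute constants, which may change between occurrences.

**Theorem 1.1 (Lower bound).** *Let $0<\epsilon\le1/32$ and suppose that*
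$$\min\{d,q\}\ge12\log_2(dq/\epsilon^2).\tag{1}$$
*There is a $(d,d^*,k)$-instance such that for every sample size*
$$1\le n\le c_0\Big(\frac{dq}{\epsilon^2}+\frac{d\log k}{\epsilon}\Big),$$
*with probability at least $3/4$, every minimizer has risk greater than $v+\epsilon$.*

**Theorem 1.2 (Upper bound).** *Let $\epsilon,\delta\in(0,1/2]$ and*
$$n\ge C\Big(\frac{dq+\log(1/\delta)}{\epsilon^2}+\frac{d\log k}{\epsilon}\log^2\frac1\epsilon\Big).$$
*On every $(d,d^*,k)$-instance, with probability at least $1-\delta$, every $\eta$-minimizer has risk at most $v+\epsilon+65\eta$. In particular, $O\big((d\log k+\log(1/\delta))/\epsilon^2\big)$ examples suffice.*

The table lists the sample complexities for the $[0,1]$-robust loss at constant confidence.

| Learning rule | Sample complexity | Reference |
|---|---|---|
| Minimizer | $O(\log\lvert\mathcal H\rvert/\epsilon^4)$ | [8] |
| Minimizer | $\tilde O(kd/\epsilon^2)$ | [3] |
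| Sample compression | $\tilde O(dq/\epsilon^4)$ | [15], as adapted in [3] |
| Minimizer, best tie-breaking | $\Omega(dq/\epsilon^2+d\log k/\epsilon)$ | This work |
| Minimizer, worst tie-breaking | $O(dq/\epsilon^2+d\log k\,\log^2(1/\epsilon)/\epsilon)$ | This work |

Some restriction on the parameters is necessary in Theorem 1.1, since each of the two VC dimensions is at most exponential in the other [2]. Condition (1) allows $q$ to be exponential in $d$. Two questions remain open: whether the factor $\log^2(1/\epsilon)$ is needed, and what the exact rate is outside the range (1).

### 1.2 Related Work

For the zero-one robust loss, the benchmark is the best single hypothesis. Montasser, Hanneke and Srebro [15] showed that proper learners must then pay a factor of $\log k$. A mixture can escape their construction by spreading its weight, and our Theorem 4.2 modifies the construction to prevent this. Montasser [14] and Hanneke and Shaeiri [10] showed that bagging removes the dependence on $k$ and $d^*$ for the zero-one loss. Their rules do not minimize the empirical risk, and our lower bound does not apply to such rules.

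For mixtures, standard sup-norm covering estimates [16] can replace the factor $k$ in [3] by a polylogarithm in $k$ and the sample size. No argument through uniform convergence can go below $d\log k/\epsilon^2$, as we note in Section 4.3.

Our problem is an instance of stochastic convex optimization. In that setting, the failure of empirical minimizers was discovered by Shalev-Shwartz et al. [18] and sharpened by Feldman [9]. Burla and Livni [5] showed that all minimizers can fail in dimension linear in the sample size. Theorem 4.1 uses Feldman's device of a maximum over codewords. It also uses the idea, present in [1, 5], of making the optimizer record the sample.

Carmon, Livni and Yehudayoff [7] bounded the sample complexity of minimizers by splitting the loss into a linear part and a nonnegative remainder. We use the same splitting. Their bound is linear in the ambient dimension, which here is $|\mathcal H|$, so the remainder needs a new argument. Ours uses fingerprints and containers, in the spirit of [17], and multiscale sampling of convex hulls, as in [6].

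## 2 Model

There is a distribution $D$ on $\mathcal X$, a target $c:\mathcal X\to\{0,1\}$, a finite set $\mathcal Z$ of corrupted inputs, and a class $\mathcal H\subseteq\{0,1\}^{\mathcal Z}$. Each input $x$ has a nonempty set $\rho(x)\subseteq\mathcal Z$ of at most $k$ corruptions. Only the pair $(\rho(x),c(x))$ matters, so we take $\mathcal X$ to be finite. No bound depends on $|\mathcal X|$ or $|\mathcal Z|$.

The risk of a mixture $Q\in\Delta(\mathcal H)$ is
$$\operatorname{Risk}(Q)=\mathbb E_{x\sim D}\max_{z\in\rho(x)}\Pr_{h\sim Q}[h(z)\ne c(x)],$$
and $v=\min_Q\operatorname{Risk}(Q)$. The empirical risk $\widehat{\operatorname{Risk}}(Q)$ replaces $D$ by the empirical distribution of $n$ independent examples.

## 3 Definitions and Notation

The dual VC dimension of $\mathcal H$ is the VC dimension of the family $\{h\mapsto h(z):z\in\mathcal Z\}$. The primal and dual dimensions are at most $\log_2|\mathcal H|$ and $\log_2|\mathcal Z|$, respectively. We write $P$ and $P_n$ for the true and empirical expectations over inputs, and $t_+=\max\{t,0\}$.

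Besides symmetrization, contraction and the usual concentration inequalities (see [4]), we use three facts about a binary class of VC dimension at most $d$.

**(F1) Rademacher complexity** [4]. On any $s$ points, the class and its convex hull have Rademacher complexity at most $C\sqrt{d/s}$.

**(F2) Covering numbers** [12]. For every distribution $\mu$ and integer $j\ge1$, the class contains a $2^{-j}$-net in $L_1(\mu)$ of size at most $2^{Cdj}$.

**(F3) Relative approximations** [11, 13]. Let $\mu$ be a distribution and $\alpha,\nu\in(0,1/2]$. There is a multiset of $\lceil Cd\log(1/\nu)/(\alpha^2\nu)\rceil$ points in the support of $\mu$ whose empirical distribution $\hat\mu$ satisfies
$$|\hat\mu(E)-\mu(E)|\le\alpha(\mu(E)+\nu)$$
for every set $E$ in the class.

The number of multisets of size $s$ from $W$ items is at most $(e(1+W/s))^s$.

## 4 Lower Bounds for Classification

We give one construction for each term of Theorem 1.1. In both, the target is identically $0$, so the loss of $h$ at $z$ is $h(z)$.

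**Theorem 4.1.** *Let $0<\epsilon\le1/32$ and assume (1). There is a $(d,d^*,k)$-instance such that, on every sample of size $1\le n\le c_0dq/\epsilon^2$, every minimizer has risk at least $v+2\epsilon$.*

**Theorem 4.2.** *Let $0<\epsilon\le1/32$, $d\ge4$ and $k\ge(d/\epsilon)^8$. There is a $(d,2\log_2d,k)$-instance such that, for $1\le n\le c_0d\log k/\epsilon$, with probability at least $3/4$ every minimizer has risk greater than $v+\epsilon$.*

Condition (1) implies the hypotheses of Theorem 4.2 and the inequality $2\log_2d\le d^*$. Theorem 1.1 follows by taking the instance with the larger bound.

### 4.1 Auxiliary Results

The first lemma lets us design a game with real-valued losses.

**Lemma 4.3.** *Let $\mathcal G$ be a finite set. For each $x\in\mathcal X$, let $F_x$ be a nonempty finite set of functions $\mathcal G\to\{0,1/R,\dots,1\}$, extended linearly to $\Delta(\mathcal G)$. Consider the game whose loss at $x$ is $\max_{f\in F_x}f(Q)$. There is a binary instance with the same inputs and the same value such that*
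$$|\mathcal H|\le R|\mathcal G|,\qquad|\mathcal Z|\le R\sum_x|F_x|.$$
*On any sample, each minimizer of the binary instance has risk at least that of some minimizer of the real-valued game.*

**Proof.** Index hypotheses by $(g,r)\in\mathcal G\times\mathbb Z_R$. Set $\rho(x)=F_x\times\mathbb Z_R$ and
$$h_{g,r}(f,s)=\mathbb I\big[(r+s)\bmod R<Rf(g)\big].$$
The average of this value over $s$ is $f(g)$. Hence, at every input, the loss of a mixture is at least the real-valued loss of its marginal on $\mathcal G$. Equality holds when $r$ is uniform and independent of $g$. The two games therefore have the same true and empirical values, and the marginal of a minimizer is a minimizer. ∎

The second lemma gives a small class whose mixtures can single out one of $2^m$ entries in each of $N$ blocks. For a vector $u$ indexed by $[N]\times[m]$, we write $u_a$ for its $a$th block. The proof is in Appendix A.

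**Lemma 4.4.** *Let $t,d_0,m$ be positive integers, and put*
$$N=2t^2d_0,\qquad M=Nm,\qquad\gamma=\frac1{4t}.$$
*There is a set $G$ of at most $200M^3e^{2d_0}$ functions $[N]\times\{0,1\}^m\to\{-1,1\}$ with the following property. For every $u\in\{0,1\}^{[N]\times[m]}$, some $g_u\in\operatorname{conv}(G)$ satisfies, for all $a$,*
$$g_u(a,u_a)\ge3\gamma\qquad\text{and}\qquad|g_u(a,\sigma)|\le\gamma\quad\text{for }\sigma\ne u_a.$$

### 4.2 Proofs

In the first construction, a mixture has two components. A small linear term forces one component to record which inputs are missing from the sample. A penalty then forces the other component to have a large loss on those inputs.

**Proof of Theorem 4.1.** Apply Lemma 4.4 with
$$t=\lfloor1/(32\epsilon)\rfloor,\qquad d_0=\lfloor d/6\rfloor,\qquad m=\lfloor q/2\rfloor.$$
Then $c_0dq/\epsilon^2\le M\le dq/(6\epsilon^2)$. Let $D$ be uniform on $\mathcal X=[N]\times[m]$.

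*The game.* The pure strategies are $\mathcal G=G\times(\mathcal X\cup\{\bot\})$. A mixture determines the mean $\bar g\in\operatorname{conv}(G)$ of its first coordinate and the nonnegative numbers
$$w_x=M\Pr[\text{the second coordinate is }x],\qquad x\in\mathcal X.$$
Every pair with $\bar g\in\operatorname{conv}(G)$ and $w\in\{0,1\}^{\mathcal X}$ arises from a mixture. Put $\bar w=\frac1M\sum_xw_x$ and
$$L_{a,\sigma}(w)=\sum_{b:\sigma_b=1}(1-w_{a,b})+\sum_{b:\sigma_b=0}w_{a,b}.$$
When $w$ is binary, this affine function equals the Hamming distance from $w_a$ to $\sigma$.

Let $\kappa=1/(4M)$ and define
$$\Psi=\max\Big\{\max_x(w_x-1),\ \max_{a,\sigma}\big(3\gamma-\bar g(a,\sigma)-L_{a,\sigma}(w)\big)\Big\},$$
$$\Phi_{a,b}=\max\Big\{0,\ \kappa\Psi,\ \max_{\sigma:\sigma_b=1}\big(\bar g(a,\sigma)-\gamma\big)\Big\}.$$
The loss at $x$ is
$$\frac12+\frac14\big(\Phi_x+\kappa(w_x-\bar w)\big).\tag{2}$$

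*The dimensions.* Expression (2) is a maximum of at most $1+2^m+M+N2^m\le4M2^m$ affine functions of the mixture. On a pure strategy, each affine function in $\Phi_x$ has absolute value at most $5/4$, and $\kappa|w_x-\bar w|\le1/4$. The affine functions in (2) thus take values in $[0,1]$. On pure strategies these values are multiples of $1/R$, where $R=64Mt\le64M^2$.

By Lemma 4.3 and (1), there is a corresponding binary instance with
$$|\mathcal H|\le(6M)^6e^{2d_0}\le2^d,\qquad|\mathcal Z|\le(4M)^42^m\le2^q.$$
This is a $(d,d^*,k)$-instance, and it suffices to analyze the game (2).

*The value.* For binary $u$, let $Q_u$ be a mixture with $w=u$ and $\bar g=g_u$. If $\sigma=u_a$, then $\bar g(a,\sigma)\ge3\gamma$ and $L_{a,\sigma}(u)=0$. Otherwise,
$$3\gamma-\bar g(a,\sigma)\le4\gamma\le1\le L_{a,\sigma}(u).$$
Thus $Q_u$ has $\Psi\le0$. If $u_{a,b}=0$, every $\sigma$ with $\sigma_b=1$ differs from $u_a$. Consequently,
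$$Q_u\text{ has }\Phi_x=0\text{ whenever }u_x=0.\tag{3}$$
The term $w_x-\bar w$ has mean zero under $D$, so every mixture has risk $\frac12+\frac14P\Phi\ge\frac12$. Taking $u=0$ in (3) shows that $v=1/2$.

*The minimizers.* Fix a sample of size $1\le n\le M/2$. Let $U$ be the set of unseen inputs and $u$ its indicator, so that $M/2\le|U|<M$. By (3),
$$4\widehat{\operatorname{Risk}}(Q_u)-2=-\kappa|U|/M.$$

Now take any mixture $Q$, and abbreviate $L_a=L_{a,u_a}(w)$. Each seen input has empirical frequency at least $2/M$. Therefore
$$P_nw-\bar w\ge\frac1M\Big(\sum_{x\notin U}w_x-\sum_{x\in U}w_x\Big)=\frac1M\Big(\sum_aL_a-|U|\Big).$$
Also $\Phi_x\ge\kappa\Psi_+$ for every $x$. If $Q$ is a minimizer, comparison with $Q_u$ gives
$$M\Psi_++\sum_aL_a\le0.\tag{4}$$

Since $0\le w_x\le1+\Psi_+$, we have $L_a\ge-|u_a|\Psi_+$, where $|u_a|$ counts the ones of $u_a$. Substituting into (4) gives $(M-|U|)\Psi_+\le0$, and so $\Psi\le0$. All the $L_a$ are then nonnegative, and (4) forces them to vanish. The inequality $\Psi\le0$ now gives $\bar g(a,u_a)\ge3\gamma$ for every $a$.

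It follows that $\Phi_x\ge2\gamma$ for all $x\in U$. Hence
$$\operatorname{Risk}(Q)-v\ge\frac{\gamma}{4}=\frac1{16t}\ge2\epsilon.\qquad∎$$

**Remark.** The class just constructed has at most $2^d$ hypotheses. Online multiplicative weights over $\mathcal H$, followed by averaging, therefore learns it from $O(d/\epsilon^2)$ examples under any distribution. Solving the empirical game is worse by a factor of order $q$, which can be exponential in $d$.

**Proof of Theorem 4.2.** Put $N=d-3$, $m=\lfloor\frac12\log_2k\rfloor$ and $M=Nm$, and let $1\le n\le M/(64\epsilon)$. Since $M\le8dk^{1/8}$ and $k\ge(d/\epsilon)^8$,
$$nM2^m\le d^2k^{3/4}/\epsilon<k\qquad\text{and}\qquad M/k<\epsilon.\tag{5}$$

*The instance.* The corrupted inputs are the pairs $(a,\sigma)\in[N]\times\{0,1\}^m$ and the points $s$ of the cycle $\mathbb Z_k$. For $u\in\{0,1\}^{[N]\times[m]}$ and $r\in\mathbb Z_k$, define
$$h_{u,r}(a,\sigma)=\mathbb I[u_a=\sigma],\qquad h_{u,r}(s)=\mathbb I\big[(r+s)\bmod k<M-|u|\big].$$
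Each input $(a,b)\in[N]\times[m]$ has probability $4\epsilon/M$ and corruptions $\{(a,\sigma):\sigma_b=1\}$. The remaining probability is on an input $x_0$ with $\rho(x_0)=\mathbb Z_k$.

*The dimensions.* A hypothesis equals $1$ at one point of each block and on an arc of the cycle. A shattered set thus has at most one point per block and three points of the cycle, so the VC dimension is at most $d$.

On $j\ge1$ hypotheses, each block produces at most $j$ nonzero patterns, and the cycle produces at most $2j$ patterns. Dual shattering requires $2^j\le Nj+2j+1\le dj$. Since $j\le2^{j/2}$ for $j\ge4$, and $d\ge4$, this gives $j\le2\log_2d$.

*The minimizers.* Let $Q_u$ be the mixture with $u$ fixed and $r$ uniform. Its loss is $u_{a,b}$ at $(a,b)$ and $(M-|u|)/k$ at $x_0$. Taking $u=0$ gives $v<\epsilon$ by (5).

Let $U$ be the set of unseen inputs in $[N]\times[m]$. The expected number of draws from $[N]\times[m]$ is at most $M/16$. By Markov's inequality, $|U|\ge M/2$ with probability at least $7/8$. The number $n_0$ of occurrences of $x_0$ is positive with probability at least $1-4\epsilon\ge7/8$. Suppose that both events hold.

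For a mixture $Q$, identify $u$ with its support and put
$$\theta=Q(u\not\subseteq U),\qquad\theta'=Q(u\subsetneq U).$$
The loss at $(a,b)$ is at least $2^{-m}Q(u_{a,b}=1)$, so these losses sum to at least $2^{-m}\theta$ over the sample. Averaging over the cycle shows that the loss at $x_0$ is at least
$$\frac{M-\mathbb E_Q|u|}{k}\ge\frac{M-|U|-\theta M+\theta'}{k}.$$
Hence
$$n\big(\widehat{\operatorname{Risk}}(Q)-\widehat{\operatorname{Risk}}(Q_U)\big)\ge\theta\Big(2^{-m}-\frac{nM}{k}\Big)+\frac{n_0\theta'}{k}.$$
Both coefficients are positive, by (5) and $n_0\ge1$. Every minimizer is therefore supported on $u=U$, and has risk at least $4\epsilon|U|/M\ge2\epsilon>v+\epsilon$. ∎

**Remark.** For a fixed instance and sample size there are finitely many samples, and $\Delta(\mathcal H)$ is compact. Theorem 1.1 therefore also holds for $\eta$-minimizers, for some $\eta>0$. It applies to the algorithm of [3, 8], with any ERM oracle, when that algorithm is run to sufficient accuracy. It does not rule out a benefit from stopping early.

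### 4.3 Uniform Convergence

Take the class of Theorem 4.2, and let $D$ be uniform on $[N]\times[m]$. Its robust losses realize every binary function on these $M=\Theta(d\log k)$ inputs. Thus $\sup_Q|\operatorname{Risk}(Q)-\widehat{\operatorname{Risk}}(Q)|$ is at least the total variation distance between $D$ and the empirical distribution. By the standard estimate for the mean absolute deviation of a binomial, this distance has expectation
$$\Omega\Big(\min\Big\{1,\sqrt{\frac{d\log k}{n}}\Big\}\Big).$$
Uniform convergence for this class therefore needs order $d\log k/\epsilon^2$ examples. By Theorem 1.2, its minimizers need only
$$O\Big(\frac{d\log d}{\epsilon^2}+\frac{d\log k}{\epsilon}\log^2\frac1\epsilon\Big).$$

## 5 Generalization Bound for Classification

We now prove Theorem 1.2. Let $\Omega=\mathcal Z\times\{0,1\}$, and let $\mathcal L$ be the class of losses $(z,y)\mapsto\mathbb I[h(z)\ne y]$. It has VC dimension at most $d$ and dual VC dimension $O(d^*)$. We identify a mixture with its mean loss $f\in\operatorname{conv}(\mathcal L)$, and put $\Omega_x=\rho(x)\times\{c(x)\}$.

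By the minimax theorem, there is an optimal mixture $f^*$ and an optimal policy for the adversary, given by distributions $\pi_x$ on $\Omega_x$. Define
$$\phi_f(x)=\max_{\omega\in\Omega_x}f(\omega),\qquad\psi_f(x)=\mathbb E_{\omega\sim\pi_x}f(\omega),\qquad B_f=\phi_f-\psi_f.$$
The function $B_f$ takes values in $[0,1]$. It measures what the adversary gains by tailoring the corruption to $f$. Optimality gives
$$P\psi_f\ge v\ \text{ for all }f,\qquad P\psi_{f^*}=v,\qquad B_{f^*}=0\ \text{ almost surely}.\tag{6}$$
By Jensen's inequality and (F1), the class $\{\psi_f\}$ has Rademacher complexity at most $C\sqrt{d/s}$ on any $s$ points. The remaining task is to show that $PB_f$ is small whenever $P_nB_f$ is.

### 5.1 Fingerprints for the Convex Hull

The following lemma describes a mixture accurately on a distribution that is allowed to depend on the mixture. The logarithm of the domain size enters with a coefficient of about $1/\beta$, rather than $1/\beta^2$. This is the source of the term $d\log k/\epsilon$.

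**Lemma 5.1.** *Let $\Omega_0\subseteq\Omega$ have at most $W$ points, and let $\beta=2^{-J}$ for an integer $J\ge1$. One can assign a fingerprint to each pair $(f,\mu)\in\operatorname{conv}(\mathcal L)\times\Delta(\Omega_0)$ so that:*

1. *The logarithm of the number of fingerprints is at most*
$$C\Big(\frac d\beta\log\frac1\beta\,\log\Big(2+\frac Wd\Big)+\frac{dd^*}{\beta^2}\Big).$$
2. *If $(f,\mu)$ and $(f',\mu')$ have the same fingerprint, then $\|f-f'\|_{L_1(\mu')}\le54\beta$.*

**Proof.** The fingerprint has two parts.

*First part.* The sets $\{\ell\ne\ell'\}$, for $\ell,\ell'\in\mathcal L$, have VC dimension $O(d)$. Apply (F3) to them with $\alpha=1/2$ and $\nu=\beta$, and record the resulting multiset. This accounts for the first term of item 1. The empirical distribution $\hat\mu$ of the multiset satisfies
$$\mu(\ell\ne\ell')\le2\hat\mu(\ell\ne\ell')+\beta\qquad\text{for all }\ell,\ell'\in\mathcal L.\tag{7}$$

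Using only $\hat\mu$, fix $2^{-j}$-nets $\mathcal N_j\subseteq\mathcal L$ in $L_1(\hat\mu)$ for $1\le j\le J$, as in (F2). Let $\mathcal N_0$ consist of one fixed function. Fix also nearest-point maps $\ell\mapsto\ell^j\in\mathcal N_j$.

*Second part.* Write $f=\mathbb E_{\ell\sim Q}\,\ell$. For $1\le j\le J$, consider the distribution of the pair $(\ell^j,\ell^{j-1})$ and the sets
$$E_\omega^\pm=\{(g,g'):g(\omega)-g'(\omega)=\pm1\},\qquad\omega\in\Omega.$$
The trace of such a set on $r$ pairs is determined by the sign and by the values of $2r$ functions at $\omega$. By Sauer's lemma for the dual class, these sets have VC dimension $O(d^*)$.

Apply (F3) with $\nu=2^{-j}$ and $\alpha_j=\frac12\beta2^{3j/4}\le\frac12$. Record the resulting $O(d^*j2^{-j/2}/\beta^2)$ pairs. Each pair takes $O(dj)$ bits, so the total over all $j$ is $O(dd^*/\beta^2)$ bits. This proves item 1.

*Accuracy.* Let $\tilde f$ be the function in $\mathcal N_0$ plus, for each $j$, the average of $g-g'$ over the recorded pairs. It depends only on the fingerprint. By telescoping, at every $\omega\in\Omega$,
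$$|f(\omega)-\tilde f(\omega)|\le Q\big(\ell(\omega)\ne\ell^J(\omega)\big)+\sum_{j=1}^J\alpha_j\Big(Q\big(\ell^j(\omega)\ne\ell^{j-1}(\omega)\big)+2\cdot2^{-j}\Big).\tag{8}$$

Suppose that $(f',\mu')$ has the same fingerprint. Then (7) also holds for $\mu'$. For every $\ell$, it gives
$$\mu'(\ell\ne\ell^J)\le3\beta,\qquad\mu'(\ell^j\ne\ell^{j-1})\le7\cdot2^{-j}.$$
Integrating (8) against $\mu'$ yields
$$\|f-\tilde f\|_{L_1(\mu')}\le3\beta+\frac92\beta\sum_{j\ge1}2^{-j/4}\le27\beta.$$
The same bound holds for $f'$, which proves item 2. ∎

### 5.2 Level Sets of the Adversary's Gain

Let $\gamma\le1/4$ be a power of two, and set $A(\gamma)=\min\{A_1(\gamma),A_2(\gamma)\}$, where
$$A_1(\gamma)=\frac d{\gamma^2}\log\Big(2+\frac{nk\gamma^2}d\Big),\qquad A_2(\gamma)=\frac d\gamma\log\frac1\gamma\,\log\Big(2+\frac{nk}d\Big)+\frac{dd^*}{\gamma^2}.$$

**Lemma 5.2.** *Fix inputs $x_1,\dots,x_{2n}$, and write $I_\gamma(f)=\{i:B_f(x_i)>\gamma\}$. There is a family $\mathcal K$ of at most $e^{CA(\gamma)}$ subsets of $[2n]$ such that, whenever $I_{2\gamma}(f)\ne\emptyset$, some $K\in\mathcal K$ satisfies*
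$$|K|\ge|I_{2\gamma}(f)|\qquad\text{and}\qquad|K\setminus I_\gamma(f)|\le|K|/8.$$

**Proof.** We assign a fingerprint to each $f$ with $I_{2\gamma}(f)\ne\emptyset$, so that any $f,f'$ with equal fingerprints satisfy
$$|I_{2\gamma}(f')\setminus I_\gamma(f)|\le|I_{2\gamma}(f')|/8.\tag{9}$$
For each fingerprint, we then put a largest corresponding set $I_{2\gamma}(f')$ into $\mathcal K$. We give two assignments, one for each bound on $|\mathcal K|$.

For $\omega\in\Omega_{x_i}$, put
$$\Gamma_f(i,\omega)=f(\omega)-\psi_f(x_i)\le B_f(x_i).$$
For each $i\in I_{2\gamma}(f')$, choose $\omega_i\in\Omega_{x_i}$ maximizing $f'$. Call the pairs $(i,\omega_i)$ the *witnesses* of $f'$. On them, $\Gamma_{f'}>2\gamma$. To prove (9), it suffices to show that $\Gamma_f\le\gamma$ on at most one eighth of the witnesses of $f'$.

*The bound $A_1$.* Let $\chi$ equal $1$ on $(-\infty,\gamma]$, equal $0$ on $[2\gamma,\infty)$, and be linear in between. By (F1) and contraction, the class $\{\chi\circ\Gamma_f\}$ has Rademacher complexity at most $C\gamma^{-1}\sqrt{d/s}$ on any $s$ pairs.

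By symmetrization, there is a multiset of $s=\lceil Cd/\gamma^2\rceil$ witnesses of $f'$ with the following property. For every $f$, the average of $\chi\circ\Gamma_f$ over all witnesses of $f'$ exceeds its average over the multiset by at most $1/8$. Take this multiset as the fingerprint of $f'$.

If $f$ has the same fingerprint, the multiset also consists of witnesses of $f$. Then $\chi\circ\Gamma_f$ vanishes on it, and (9) follows. There are at most $2nk$ pairs $(i,\omega)$, hence at most $e^{CA_1(\gamma)}$ fingerprints.

*The bound $A_2$.* Associate a distribution $\mu'$ with $f'$ as follows. Choose a uniform witness $(i,\omega_i)$, and output either $\omega_i$ or a draw from $\pi_{x_i}$, each with probability $1/2$. Give $f'$ the fingerprint of $(f',\mu')$ from Lemma 5.1, with $\Omega_0=\bigcup_i\Omega_{x_i}$ and $\beta=\gamma/1024$. There are at most $e^{CA_2(\gamma)}$ fingerprints.

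If $f$ has the same fingerprint, the average of $|\Gamma_f-\Gamma_{f'}|$ over the witnesses of $f'$ is at most
$$2\|f-f'\|_{L_1(\mu')}\le108\beta<\gamma/8.$$
Markov's inequality gives (9). ∎

**Lemma 5.3.** *With probability at least $1-\delta$, every $f\in\operatorname{conv}(\mathcal L)$ satisfies*
$$P(B_f>2\gamma)\le16P_n(B_f>\gamma)+\tau,\qquad\text{where }\tau=\frac{C\big(A(\gamma)+\log(2/\delta)\big)}n.$$

**Proof.** Draw $2n$ independent inputs, and choose a uniformly random half as the training sample. Suppose that the inequality fails for some $f$, chosen as a function of the training sample. Put $p=P(B_f>2\gamma)$.

For large enough $C$ we have $np\ge n\tau\ge8$. By Chebyshev's inequality, with conditional probability at least $1/2$, the other half contains at least $np/2$ inputs with $B_f>2\gamma$. In that case, Lemma 5.2 gives $K\in\mathcal K$ with $|K|\ge np/2\ge n\tau/2$. The number of its indices in the training half is at most
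$$\frac{|K|}8+nP_n(B_f>\gamma)\le\frac{|K|}8+\frac{np}{16}\le\frac{|K|}4.$$

The family $\mathcal K$ does not depend on the split. By Hoeffding's inequality for sampling without replacement, a fixed $K$ has this few training indices with probability at most $e^{-|K|/8}$. The failure probability is therefore at most $2\max|\mathcal K|\,e^{-n\tau/16}$, which is at most $\delta$ for large enough $C$. ∎

### 5.3 Proof of Theorem 1.2

We prove the bound with $O(\epsilon)$ in place of $\epsilon$, for $\epsilon\le1/4$. Rescaling $\epsilon$ by a constant then gives the theorem.

Let $\zeta=\sup_f|P\psi_f-P_n\psi_f|$. By the Rademacher bound for $\{\psi_f\}$ and McDiarmid's inequality, $\zeta\le\epsilon$ with probability at least $1-\delta/2$. If $f$ is an $\eta$-minimizer, then (6) gives
$$P_n\phi_f\le P_n\psi_{f^*}+\eta\le v+\zeta+\eta.$$
Since $v-\zeta\le P_n\psi_f\le P_n\phi_f$, we obtain
$$P_nB_f\le2\zeta+\eta,\qquad P\psi_f\le v+2\zeta+\eta.\tag{10}$$

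Let $\gamma_0$ be the power of two in $(\epsilon/2,\epsilon]$, and let $\gamma$ range over $\gamma_0,2\gamma_0,\dots,1/4$. For every $b\in[0,1]$,
$$b\le2\gamma_0+\sum_\gamma2\gamma\,\mathbb I[b>2\gamma]\qquad\text{and}\qquad\sum_\gamma\gamma\,\mathbb I[b>\gamma]\le2b.$$
Apply Lemma 5.3 at each scale $\gamma$ with failure probability $\gamma\delta$. With probability at least $1-\delta/2$, every $f$ satisfies
$$PB_f\le2\epsilon+64P_nB_f+\frac Cn\Big(\log\frac2\delta+\sum_\gamma\gamma A(\gamma)\Big).\tag{11}$$

It remains to bound the sum. Put $\lambda=n\epsilon^2/d\ge q$ and $\Lambda=\log(1/\epsilon)$. If $q=\log_2k$, then
$$\frac1n\sum_\gamma\gamma A_1(\gamma)\le\frac dn\sum_\gamma\frac{\log(2k\lambda)+2\log(\gamma/\gamma_0)}{\gamma}\le C\epsilon\,\frac{\log(2k\lambda)}\lambda=O(\epsilon).$$
If $q=d^*$, then
$$\frac1n\sum_\gamma\gamma A_2(\gamma)\le C\Big(\frac{d\Lambda^2\log k}n+\epsilon^2\Lambda^2\,\frac{\log(2\lambda)+2\Lambda}\lambda+\frac{dd^*}{\epsilon n}\Big)=O(\epsilon),$$
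by the assumption on $n$ and the fact that $\epsilon\Lambda^3=O(1)$.

Combining (10) and (11) gives
$$\operatorname{Risk}(f)=P\psi_f+PB_f\le v+65(2\zeta+\eta)+O(\epsilon)\le v+65\eta+O(\epsilon).$$
The last assertion of the theorem follows from $q\le\log_2k$ and $\log^2(1/\epsilon)=O(1/\epsilon)$. ∎

### 5.4 Multiclass Classification

The proof uses only the binary loss class $\mathcal L$. Theorem 1.2 therefore holds for any finite label set, with $d$ the graph dimension of $\mathcal H$ and $d^*$ the dual VC dimension of $\mathcal L$.

## A Additional Proofs

**Proof of Lemma 4.4.** Let $g$ have independent uniform signs as its values. Say that $u$ *selects* $g$ if $\sum_ag(a,u_a)=N/t$. Both $N$ and $N/t$ are even, so this event is possible. The standard lower bound on a binomial probability shows that it has probability
$$p\ge\frac1{N+1}\exp\Big(-N\,\mathrm{KL}\Big(\frac{1+1/t}2\,\Big\|\,\frac12\Big)\Big)\ge\frac{e^{-N/t^2}}{N+1}\ge\frac{e^{-2d_0}}{2M}.$$
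Given selection, each value $g(a,u_a)$ has mean $1/t=4\gamma$ by symmetry. Every other value has mean zero.

Let $G$ consist of $T=\lceil12M/(p\gamma^2)\rceil$ independent draws. Since $\gamma^{-2}\le8M$, we have $T\le200M^3e^{2d_0}$. Let $g_u$ be the average of the draws selected by $u$.

Fix $u$. By Chernoff's bound, fewer than $Tp/2$ draws are selected with probability at most $e^{-Tp/8}\le e^{-3M}$. Condition on any set of at least $Tp/2$ selected indices. The selected draws remain independent. By Hoeffding's inequality, a given value of $g_u$ differs from its mean by more than $\gamma$ with probability at most $2e^{-Tp\gamma^2/4}\le2e^{-3M}$.

There are $2^M$ choices of $u$, and $N2^m\le2^M$ values for each. The total failure probability is at most $3\cdot4^Me^{-3M}<1$, so a suitable $G$ exists. ∎
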